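# A nearest-point proof of second-order optimality conditions for cone constrained multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the second-order necessary optimality theorem of Zhang, Zhang and Zhang for finite dimensional cone constrained multi-objective optimization. The hypotheses are theirs: twice continuously differentiable data, Robinson's constraint qualification, and a non-empty convex second-order tangent set. First, by minimizing a distance over a ball of radius $t^{3/2}$ centred at $\bar x+td$, we obtain one inequality that contains both the multiplier rule and the curvature term. Secondly, we normalize the multipliers and finish with a finite covering argument. No metric regularity theorem, chain rule for tangent sets or duality theorem is invoked. Finally, we include the classical proof of the local sufficient condition under upper second-order regularity, and we derive the explicit necessary conditions for polyhedral, second-order and semi-definite cones.

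## 1. Introduction

For $a,b\in\mathbb R^l$, the relations $a\le b$ and $a<b$ are understood in every component, and $\mathbf 1=(1,\dots,1)^T$. Let $K$ be a closed convex cone in a finite dimensional Hilbert space $Y$. Given $f:\mathbb R^n\to\mathbb R^l$ and $G:\mathbb R^n\to Y$, we study the problem

$$
\min\ f(x)\quad\text{s.t.}\quad G(x)\in K, \tag{1}
$$

whose feasible set is denoted by $\Phi$.

**Definition 1.1.** We call $\bar x\in\Phi$ *locally efficient* if every $x\in\Phi$ near $\bar x$ with $f(x)\le f(\bar x)$ satisfies $f(x)=f(\bar x)$.

**Definition 1.2.** We call $\bar x\in\Phi$ *locally weakly efficient* if $f(x)<f(\bar x)$ fails for all $x\in\Phi$ near $\bar x$.

When $K$ is not polyhedral, second-order conditions contain a term for the curvature of $K$. For a single objective, this theory is due to Kawasaki [13], Cominetti [5] and Bonnans, Cominetti and Shapiro [1]; see [3, Theorems 3.45 and 3.86]. Vector problems are treated in [8], [12] and [14]. The main theorem considered here is the necessary condition for Problem (1) of Zhang, Zhang and Zhang [18, Theorem 3.3]. It is accompanied there by a first-order condition and a sufficient condition [18, Theorems 3.1 and 3.4].

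The proof in [18], like that in [3], has four stages:

1. Robinson's constraint qualification implies metric regularity of the constraint.
2. Metric regularity gives a chain rule for the second-order tangent set of $\Phi$.
3. Optimality gives a primal inequality on that set.
4. After an interiority condition has been checked, convex duality produces the multipliers.

One can instead apply [3, Theorem 3.45] to the minimization of $s$ subject to $f(x)-f(\bar x)\le s\mathbf 1$ and $G(x)\in K$, but this only moves the four stages into the citation. Kien, Tuyen and Yao [14] use separation in the last stage. Gfrerer, Ye and Zhou [9] allow non-convex sets and start from directional metric subregularity. Both retain the chain rule and the primal inequality.

Elementary proofs by penalization are known for first-order conditions; see McShane [15], Brinkhuis and Protasov [4] and, for cones, Haeser and Santos [10]. At second order, the closest such work known to us is that of Fukuda, Haeser and Mito [7]. It treats second-order and semi-definite cones under an additional constant rank assumption, and gives a condition with a single multiplier on the lineality space of the critical cone.

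In this paper, a nearest-point argument gives the full theorem, for general $K$ and every critical direction $d$. The main step is a choice of scale. A ball of radius $t^{3/2}$ around $\bar x+td$ is small enough for $(f,G)$ to be affine on it up to an error $O(t^3)$. It is also large enough to contain $\bar x+td+\frac12t^2u$ for each fixed $u$ once $t$ is small. We can therefore find the multiplier before letting $t\to0$, and no feasible point ever has to be constructed. This removes stages 1–3. Stage 4 is replaced by a short minimax argument of the classical kind [6], which we prove with the same nearest-point lemma.

Shifting a set and then minimizing a distance is an old device, used for example in the finite dimensional extremal principle [11]. The near-convexity of the image of a small ball is the idea behind Polyak's convexity principle [16]. We borrow these ideas but need neither result. Our contribution is their use at the above scale, which we have not seen elsewhere. The argument needs finite dimension, which is the setting of [18].

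Section 2 contains the nearest-point lemma and a Fritz John theorem. Section 3 proves the main theorem and, for completeness, the sufficient condition. Section 4 specializes the necessary condition to three cones, and Section 5 concludes.

## 2. Basic results for optimality

We first recall the tangent sets that appear in the statements.

**Definition 2.1.** The *tangent cone* $T_A(a)$ to a set $A$ at $a\in A$ consists of all $h$ such that $a+t_kh_k\in A$ for some $t_k\downarrow0$ and $h_k\to h$.

**Definition 2.2.** The *second-order tangent set* $T_A^2(a,h)$ consists of all $w$ such that $a+t_kh+\frac12t_k^2w_k\in A$ for some $t_k\downarrow0$ and $w_k\to w$.

The following lemma is our only tool beyond Taylor's formula and compactness. All spaces in it are Euclidean.

**Lemma 2.3.** *Let $B$ be a non-empty compact convex set and $A$ a non-empty closed convex set. Let $H$ be differentiable near $B$, with $H(B)\cap A=\emptyset$ and*

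$$
\|H(z)-H(x)-DH(x)(z-x)\|\le\delta\qquad(x,z\in B). \tag{2}
$$

*Then there is a unit vector $p$ such that $\langle p,H(z)-y\rangle>-\delta$ for all $z\in B$ and $y\in A$.*

**Proof.** Since $B$ is compact and $A$ is closed, $\|H(z)-y\|$ attains its minimum $\rho>0$ over $B\times A$ at some pair $(x,v)$. Put $p=(H(x)-v)/\rho$. Differentiating along the segment from $(x,v)$ to any $(z,y)\in B\times A$ gives

$$
\langle p,DH(x)(z-x)-(y-v)\rangle\ge0.
$$

Add $\langle p,H(x)-v\rangle=\rho$ and use (2) to obtain $\langle p,H(z)-y\rangle\ge\rho-\delta$. $\square$

Fix $\bar x\in\Phi$. For $\mu=(\theta,\lambda)\in\mathbb R^l\times Y$, let $L(x,\mu)=\theta^Tf(x)+\langle\lambda,G(x)\rangle$. The Fritz John multipliers, together with zero, form the closed convex cone

$$
M(\bar x)=\{(\theta,\lambda):\ \theta\ge0,\ \lambda\in N_K(G(\bar x)),\ \nabla_xL(\bar x,\theta,\lambda)=0\},
$$

where $N_K(a)=\{\lambda:\langle\lambda,y-a\rangle\le0\text{ for all }y\in K\}$. We abbreviate

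$$
\mathcal T(d)=T_K^2(G(\bar x),DG(\bar x)d).
$$

The next theorem requires no constraint qualification.

**Theorem 2.4.** *Let $\bar x$ be locally weakly efficient for Problem (1), and let $f$ and $G$ be of class $C^2$ near $\bar x$. If $Df(\bar x)d\le0$ and $w\in\mathcal T(d)$, then some non-zero $\mu=(\theta,\lambda)\in M(\bar x)$ satisfies*

$$
d^T\nabla_{xx}^2L(\bar x,\mu)d\ge\langle\lambda,w\rangle. \tag{3}
$$

**Proof.** Put $F=(f,G)$, $S=(f(\bar x)-\mathbb R^l_+)\times K$ and $e=(\mathbf 1,0)$. The assumptions on $d$ and $w$ provide $t_k\downarrow0$ and $w_k\to w$ with

$$
y_k:=F(\bar x)+t_kDF(\bar x)d+\tfrac12t_k^2(0,w_k)\in S.
$$

Let $B_k$ be the closed ball with centre $\bar x+t_kd$ and radius $t_k^{3/2}$. For large $k$, weak efficiency shows that $F(B_k)$ does not meet $S-t_k^3e$. Since $DF$ is Lipschitz near $\bar x$, the map $F$ satisfies (2) on $B_k$ with $\delta=O(t_k^3)$. Lemma 2.3 thus gives unit vectors $\mu_k$ such that

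$$
\langle\mu_k,F(z)-y\rangle\ge-ct_k^3\qquad(z\in B_k,\ y\in S), \tag{4}
$$

with $c$ independent of $k$. Along a subsequence, $\mu_k$ converges to a unit vector $\mu=(\theta,\lambda)$. We make two substitutions in (4).

First take $z=\bar x+t_kd$ and a fixed $y\in S$. In the limit, $\langle\mu,F(\bar x)-y\rangle\ge0$ for every $y\in S$. This says that $\theta\ge0$ and $\lambda\in N_K(G(\bar x))$.

Next fix $u\in\mathbb R^n$, and take $y=y_k$ and $z=\bar x+t_kd+\frac12t_k^2u$, which lies in $B_k$ for large $k$. By Taylor's formula,

$$
F(z)-y_k=\tfrac12t_k^2\big[DF(\bar x)u+D^2F(\bar x)(d,d)-(0,w)\big]+o(t_k^2).
$$

Dividing (4) by $\frac12t_k^2$ and passing to the limit gives

$$
\nabla_xL(\bar x,\mu)^Tu+d^T\nabla_{xx}^2L(\bar x,\mu)d-\langle\lambda,w\rangle\ge0.
$$

Since $u$ is arbitrary and $\mu$ does not depend on it, $\nabla_xL(\bar x,\mu)=0$ and (3) holds. $\square$

## 3. Conditions for cone constrained multi-objective optimization

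Robinson's constraint qualification at $\bar x$ reads

$$
0\in\operatorname{int}\{G(\bar x)+DG(\bar x)\mathbb R^n-K\}. \tag{5}
$$

The set of Lagrange multipliers and the critical cone are

$$
\Lambda(\bar x)=\{(\theta,\lambda)\in M(\bar x):\mathbf 1^T\theta=1\},\qquad
C(\bar x)=\{d\in T_\Phi(\bar x):Df(\bar x)d\le0\}.
$$

We write $\sigma(\lambda\mid W)=\sup_{w\in W}\langle\lambda,w\rangle$. Condition (5) is used only through the following standard observation.

**Lemma 3.1.** *If (5) holds, then every non-zero element of $M(\bar x)$ has a positive multiple in $\Lambda(\bar x)$, and $\Lambda(\bar x)$ is convex and compact.*

**Proof.** If $(0,\lambda)\in M(\bar x)$, then $\langle\lambda,\cdot\rangle\ge0$ on $G(\bar x)+DG(\bar x)\mathbb R^n-K$, so $\lambda=0$ by (5). This proves the first assertion. The set $\Lambda(\bar x)$ is closed and convex. If it contained a sequence with $\|\mu_k\|\to\infty$, a cluster point of $\mu_k/\|\mu_k\|$ would be a non-zero element of $M(\bar x)$ with $\theta=0$. $\square$

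We can now prove the main theorem. The case $d\in C(\bar x)$, $W=\mathcal T(d)$ is [18, Theorem 3.3].

**Theorem 3.2.** *Let $\bar x$ be locally weakly efficient for Problem (1), let $f$ and $G$ be of class $C^2$ near $\bar x$, and assume (5). Then:*

*(i) $\Lambda(\bar x)$ is non-empty and compact.*

*(ii) For every $d$ with $Df(\bar x)d\le0$ and every non-empty convex set $W\subset\mathcal T(d)$,*

$$
\sup_{(\theta,\lambda)\in\Lambda(\bar x)}\big\{d^T\nabla_{xx}^2L(\bar x,\theta,\lambda)d-\sigma(\lambda\mid W)\big\}\ge0.
$$

**Proof.** Assertion (i) follows from Lemma 3.1 and Theorem 2.4 with $d=0$ and $w=0$.

For (ii), put $q(\mu,w)=d^T\nabla_{xx}^2L(\bar x,\mu)d-\langle\lambda,w\rangle$, which is linear in $\mu$ and affine in $w$. If (ii) fails, the open sets $\{\mu:q(\mu,w)<0\}$, $w\in W$, cover $\Lambda(\bar x)$. Let $w^1,\dots,w^m$ give a finite subcover. Then the image of $\Lambda(\bar x)$ under the linear map

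$$
H(\mu)=-\big(q(\mu,w^1),\dots,q(\mu,w^m)\big)
$$

does not meet $-\mathbb R^m_+$. Lemma 2.3 with $\delta=0$ gives $p\ne0$ such that $\langle p,H(\mu)-y\rangle>0$ for all $\mu\in\Lambda(\bar x)$ and $y\le0$. Letting $y_i\to-\infty$ shows that $p_i\ge0$, so we may rescale to $\sum_ip_i=1$.

Now $w=\sum_ip_iw^i$ lies in $W$, and the choice $y=0$ gives $q(\mu,w)<0$ for every $\mu\in\Lambda(\bar x)$. This contradicts Theorem 2.4 and Lemma 3.1. $\square$

**Remark 1.** Assertion (i) also holds when $f$ and $G$ are only of class $C^1$, which is [18, Theorem 3.1]. In the proof of Theorem 2.4, take any $t_k\downarrow0$ and let $B_k$ have centre $\bar x$ and radius $t_k$. Then (2) holds with $\delta=o(t_k)$, so (4) holds with right-hand side $-o(t_k)$. The choice $z=\bar x$ gives $\theta\ge0$ and $\lambda\in N_K(G(\bar x))$. The choice $y=F(\bar x)$, $z=\bar x+t_ku$ with $\|u\|\le1$ gives $\nabla_xL(\bar x,\mu)=0$ after division by $t_k$. Lemma 3.1 finishes the argument.

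We turn to the sufficient condition, which uses the following property from [1] and [3].

**Definition 3.3.** The set $K$ is *upper second-order regular* at $a$ in the direction $h$ if $\operatorname{dist}(w_k,T_K^2(a,h))\to0$ whenever $t_k\downarrow0$, $t_kw_k\to0$ and $a+t_kh+\frac12t_k^2w_k\in K$.

The next theorem contains [18, Theorem 3.4]. Its proof is the classical Taylor argument of [3, Theorem 3.86], also used in [18]. That argument is already elementary, and we claim no novelty for it.

**Theorem 3.4.** *Let $f$ and $G$ be of class $C^2$ near $\bar x\in\Phi$. Suppose that, for each non-zero $d\in C(\bar x)$, the set $K$ is upper second-order regular at $G(\bar x)$ in the direction $DG(\bar x)d$, and some $\mu=(\theta,\lambda)\in\Lambda(\bar x)$ satisfies*

$$
d^T\nabla_{xx}^2L(\bar x,\mu)d>\sigma(\lambda\mid\mathcal T(d)). \tag{6}
$$

*Then there is $\gamma>0$ such that $\max_j\{f_j(x)-f_j(\bar x)\}\ge\gamma\|x-\bar x\|^2$ for all $x\in\Phi$ near $\bar x$. In particular, $\bar x$ is locally efficient.*

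**Proof.** Otherwise there are points $x_k=\bar x+t_kd_k\in\Phi$ with $t_k\downarrow0$, $\|d_k\|=1$, $d_k\to d$ and $f(x_k)-f(\bar x)\le o(t_k^2)\mathbf 1$. Then $d$ is a non-zero element of $C(\bar x)$. Choose $\mu$ as in (6), and define $w_k$ by

$$
G(x_k)=G(\bar x)+t_kDG(\bar x)d+\tfrac12t_k^2w_k.
$$

Since $t_kw_k\to0$, regularity gives $\langle\lambda,w_k\rangle\le\sigma(\lambda\mid\mathcal T(d))+o(1)$. Also $\langle\lambda,DG(\bar x)d\rangle\le0$, because $\langle\lambda,G(x_k)-G(\bar x)\rangle\le0$. Using $\nabla_xL(\bar x,\mu)=0$ and $\theta\ge0$, we obtain

$$
\tfrac12t_k^2\,d^T\nabla_{xx}^2L(\bar x,\mu)d+o(t_k^2)=L(x_k,\mu)-L(\bar x,\mu)\le\tfrac12t_k^2\,\sigma(\lambda\mid\mathcal T(d))+o(t_k^2).
$$

This contradicts (6). $\square$

**Remark 2.** The word "efficient" in [18, Theorem 3.4] must be read locally. For $f(x)=x^2-x^4$, $G(x)=x$ and $K=Y=\mathbb R$, the hypotheses hold at $0$, which is not a global minimizer.

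## 4. Necessary conditions for three cones

In this section the hypotheses of Theorem 3.2 are in force. Put $a=G(\bar x)$ and $h=DG(\bar x)d$, where $Df(\bar x)d\le0$ and $h\in T_K(a)$. For each cone below we exhibit one element $w\in\mathcal T(d)$. Theorem 2.4 and Lemma 3.1 then give $\mu=(\theta,\lambda)\in\Lambda(\bar x)$ satisfying (3). This recovers the known explicit necessary conditions without the covering argument and without computing $\mathcal T(d)$.

### 4.1. Polyhedral cones

If $K$ is polyhedral, then $a+th\in K$ for small $t>0$. The choice $w=0$ gives

$$
d^T\nabla_{xx}^2L(\bar x,\mu)d\ge0.
$$

### 4.2. Second-order cones

Let $K$ be a product of cones $Q_j=\{(y_0,\hat y):\|\hat y\|\le y_0\}$, and let $J$ be the set of blocks with $a_0^j=\|\hat a^j\|>0$. For $j\notin J$, the point $a^j$ is zero or interior to $Q_j$. Then $a^j+th^j\in Q_j$ for small $t>0$, and we take $w^j=0$. For $j\in J$, take

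$$
w^j=\Big(\frac{\|\hat h^j\|^2-(h_0^j)^2}{a_0^j},\,0\Big).
$$

The curve $y(t)=a^j+th^j+\frac12t^2w^j$ satisfies

$$
y_0(t)^2-\|\hat y(t)\|^2=2t\big(a_0^jh_0^j-\langle\hat a^j,\hat h^j\rangle\big)+O(t^3).
$$

The coefficient of $t$ is non-negative because $h^j\in T_{Q_j}(a^j)$. Dividing by $y_0(t)+\|\hat y(t)\|$, which tends to $2a_0^j>0$, shows that $\operatorname{dist}(y(t),Q_j)=O(t^3)$. Hence $w\in\mathcal T(d)$. With $\nu=-\lambda$, inequality (3) becomes

$$
d^T\nabla_{xx}^2L(\bar x,\mu)d+\sum_{j\in J}\frac{\nu_0^j}{a_0^j}\big(\|\hat h^j\|^2-(h_0^j)^2\big)\ge0.
$$

The sum is the curvature term of Bonnans and Ramírez [2].

### 4.3. The semi-definite cone

Let $K$ be the cone of positive semi-definite symmetric matrices. Let $a^\dagger$ be the Moore–Penrose inverse of $a$, and let $P$ be the orthogonal projector onto $\ker a$. Since $h\in T_K(a)$, we have $PhP\succeq0$. The matrix $R=\frac12a^\dagger h(I+P)$ satisfies $PR=0$ and $aR+R^Ta=h-PhP$. Therefore, for $t\ge0$,

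$$
a+th+t^2R^TaR=(I+tR)^T(a+tPhP)(I+tR)\succeq0,
$$

so $w=2R^TaR\in\mathcal T(d)$. The matrix $\Omega=-\lambda$ is positive semi-definite with $\langle\Omega,a\rangle=0$, whence $\Omega=P\Omega P$. As $RP=a^\dagger hP$, inequality (3) becomes

$$
d^T\nabla_{xx}^2L(\bar x,\mu)d+2\langle\Omega,ha^\dagger h\rangle\ge0.
$$

The second summand is the curvature term of Shapiro [17].

## 5. Conclusion

For Problem (1) with $C^2$ data, two substitutions in the single inequality (4) give the signs of the multipliers, stationarity and the second-order inequality. Robinson's constraint qualification serves only to normalize and bound the multipliers. Convexity of the second-order tangent set serves only to make one multiplier work for all its elements. The main theorem is thus proved from Taylor's formula and compactness, without any description of the tangent sets of the feasible region.
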